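# Correcting Study-Level Publication Bias of Unknown Form in Meta-Analyses with Clustered Effects

Claude

*Autonomous unpublished manuscript*

**Summary.** Mathur & VanderWeele (2020) correct a meta-analysis for publication bias once the analyst supplies a selection ratio η. They treat the clustering of studies within papers as a complication for inference. We show that clustering can replace knowledge of the selection function.

Suppose that sampling errors are independent and normal, with known variances that have a joint density and are independent of the true effects. Suppose that each study is published independently, with a probability that is an *arbitrary* unknown function of its estimate and variance. If two true effects in the same paper are dependent in any way, and some papers publish two results, then the distribution of true effects is identified. If the effects are i.i.d. and publication probabilities are bounded away from one, every value of the mean fits the data.

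For bounded effects, bounded paper sizes and smoothly distributed variances, we construct a confidence interval for the mean with finite-sample coverage. With $n$ papers and dependent effects, its expected length is $O(n^{-1/2})$ if publication probabilities are bounded away from zero. It is at most $n^{-1/2+o(1)}$ if that bound holds only for affirmative results.

## Contents

1. Theoretical results
   - 1.1. Identification of the mean effect
   - 1.2. A stability inequality
   - 1.3. Confidence intervals and their length
   - 1.4. A distribution-free specification
2. Scope of the results

# 1. Theoretical results

## 1.1. Identification of the mean effect

This section determines when the published results fix the mean effect. After setting out the model, we find an observable quantity from which the selection function cancels (Lemma 1.1). We invert that quantity using the heat equation (Lemma 1.2). These two steps give the identification theorem (Theorem 1.1).

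**Notation and assumptions.** Underlying papers are i.i.d. A paper contains $M$ studies, where $0<E[M(M-1)]<\infty$. Study $i$ has true effect $\theta_i$, sampling variance $v_i>0$, estimate $Y_i$ and publication indicator $D_i$. Its *result* is $X_i=(Y_i,v_i)$, which is *affirmative* if $Y_i>1.96\sqrt{v_i}$.

A paper is observed if some $D_i=1$, an event of probability $P_{\rm obs}>0$. We see the published results of $n$ observed papers, grouped by paper. We see neither $M$ nor the number of unobserved papers. The assumptions are:

- **(A1)** Given $M$ and all $(\theta_i,v_i)$, the $Y_i$ are independent $N(\theta_i,v_i)$.
- **(A2)** The sequence $(v_1,v_2,\dots)$ is exchangeable and independent of $(M,\theta_1,\dots,\theta_M)$, and $(v_1,v_2)$ has a density.
- **(A3)** Given all these variables, the $D_i$ are independent with $P(D_i=1)=w(X_i)$, for some measurable $w$ with values in $[0,1]$.

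Assumption (A1) is the usual model for studies conducted on separate samples. Assumption (A2) strengthens the mean independence assumed by Mathur & VanderWeele (2020) to independence. It allows variances to be correlated within a paper, and paper size to depend on the effects. Assumption (A3) imposes no shape on $w$, which may be discontinuous, may vanish, and may favor significance more in small studies than in large ones.

Let $G$ be the law of a typical underlying effect, and $\Gamma$ the law of a typical pair of effects from one paper:
$$G(S)=\frac{E\sum_{i\le M}1\{\theta_i\in S\}}{E[M]},\qquad \Gamma(S)=\frac{E\sum_{i\ne j\le M}1\{(\theta_i,\theta_j)\in S\}}{E[M(M-1)]}.$$
The target is $\mu=\int\theta\,dG$, assumed finite. We call the effects *clustered* if the symmetric law $\Gamma$ is not a product measure.

Write $x=(y,v)$ and $x'=(y',v')$, and let $\phi_v$ be the $N(0,v)$ density. Define
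$$h_G(x)=\int\phi_v(y-\theta)\,dG,\qquad h_\Gamma(x,x')=\int\phi_v(y-\theta)\phi_{v'}(y'-\theta')\,d\Gamma,$$
$$H=\log h_\Gamma,\qquad \ell(x,x')=H(x,x')-\log h_G(x)-\log h_G(x').$$
These functions are real analytic for $v,v'>0$. Subscripts $y,y',v$ on $H$, $\ell$ and similar functions denote derivatives. Let $\nu_1$ be the density of $v_1$ multiplied by $E[M]/P_{\rm obs}$. Let $\nu_2$ be the density of $(v_1,v_2)$ multiplied by $E[M(M-1)]/P_{\rm obs}$.

**Lemma 1.1** (Invariance to the selection function). *In an observed paper, the expected counts of published results, and of ordered pairs of distinct published results, have densities*
$$m_1(x)=\nu_1(v)w(x)h_G(x),\qquad m_2(x,x')=\nu_2(v,v')w(x)w(x')h_\Gamma(x,x').$$
*Hence, almost everywhere on $\{m_2>0\}$,*
$$\log\frac{m_2(x,x')}{m_1(x)m_1(x')}=\ell(x,x')+\kappa(v,v'),\qquad \kappa=\log\frac{\nu_2(v,v')}{\nu_1(v)\nu_1(v')}.\tag{1.1}$$

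*Proof.* Condition on $M$ and the effects. By (A1)–(A3), study $i$ is published with result $x$ with density $w(x)\phi_v(y-\theta_i)$ times the density of $v_1$. The corresponding product formula holds for a pair. Sum over indices, take expectations and divide by $P_{\rm obs}$. □

The lemma has a useful extension. Suppose (A3) holds only for the indicators $D_i1\{X_i\text{ is affirmative}\}$. After deleting nonaffirmative results, the lemma holds with $w=0$ on them. Theorems 1.1(i) and 1.3 use (A3) only through this lemma. They therefore permit *any* publication mechanism for nonaffirmative results, including suppression of every paper that has no affirmative result.

**Lemma 1.2** (Uniqueness). *Let $\Gamma,\tilde\Gamma$ be symmetric, with $\Gamma$ not a product measure. Let $\ell,\tilde\ell$ correspond to $(G,\Gamma)$ and $(\tilde G,\tilde\Gamma)$. If $\tilde\ell-\ell$ agrees with a function of $(v,v')$ on a set of positive Lebesgue measure, then $\tilde G=G$ and $\tilde\Gamma=\Gamma$.*

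*Proof.* By Fubini's theorem and analyticity, $\tilde\ell-\ell$ is constant in $(y,y')$ for a set of $(v,v')$ of positive measure. By analyticity again, $\tilde\ell_y=\ell_y$ and $\tilde\ell_{y'}=\ell_{y'}$ everywhere.

The heat equation $\partial_vh_\Gamma=\frac12\partial_y^2h_\Gamma$ reads $H_v=\frac12(H_{yy}+H_y^2)$. Differentiate it in $y'$. Derivatives of $H$ involving both $x$ and $x'$ equal those of $\ell$, so
$$\ell_{yy'}\,H_y=\ell_{vy'}-\tfrac12\ell_{yyy'}.\tag{1.2}$$
If $\ell_{yy'}$ vanished identically at some $(v,v')$, then $h_\Gamma$ would be a product density there. Taking Fourier transforms would show that $\Gamma$ is a product measure. Thus $\ell_{yy'}\ne0$ on a dense set, and (1.2) gives $\tilde H_y=H_y$ everywhere.

By symmetry $\tilde H_{y'}=H_{y'}$, so the probability densities $h_{\tilde\Gamma}$ and $h_\Gamma$ coincide. Since $\partial_y\log h_G=H_y-\ell_y$, we also have $h_{\tilde G}=h_G$. Gaussian convolution is injective, which completes the proof. □

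**Theorem 1.1** (Identification). *Assume (A1)–(A3).*

*(i) Suppose the effects are clustered and a paper has two published results with positive probability. Then every model satisfying (A1)–(A3) with the same law of observed papers has the same $G$, $\Gamma$ and $\mu$.*

*(ii) Suppose instead that the effects are i.i.d. and independent of $M$, and that $\sup w<1$. Then every real number is the mean effect of some model satisfying (A1)–(A3) with the same law of observed papers.*

*Proof.* For (i), the set $\{m_2>0\}$ has positive measure, so Lemmas 1.1 and 1.2 apply.

For (ii), let $\bar w=\sup w$. Let $\tilde G$ be $\bar wG$ plus an atom of mass $1-\bar w$ at an arbitrary point, and put $\tilde w=wh_G/h_{\tilde G}\le1$. Given $M$ and the variances, studies are independent in both models. Each is published with density $wh_G=\tilde wh_{\tilde G}$, so the observed laws agree. Moving the atom produces any mean. □

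When the effects come from an infinite exchangeable sequence independent of $M$, they are either clustered or i.i.d. Indeed, if $P$ is the de Finetti measure, then $\operatorname{Var}P(S)=\Gamma(S\times S)-G(S)^2$. In particular, when each effect is the sum of independent paper-level and study-level terms, any nonconstant paper-level term gives clustering.

The closest earlier result is that of Andrews & Kasy (2019). They identify $G$ from independent studies when $w(y,v)$ is a function of $y/\sqrt v$ times a function of $v$. The idea of differentiating in the standard error is theirs. Theorem 1.1 shows that independent studies require some restriction on $w$, whereas clustered studies do not.

Other work gives bounds over classes of selection functions (Copas & Jackson, 2004; Hu et al., 2025; Bücker, 2026), or fits parametric selection models with cluster-robust standard errors (Pustejovsky et al., 2025). In the missing-data literature, d'Haultfœuille (2010) and Li et al. (2023) use one variable to identify selection on another, but they observe which values are missing and assume completeness. The cancellation in (1.1) is the known invariance of pair correlations under thinning (Baddeley et al., 2000).

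## 1.2. A stability inequality

Equation (1.2) takes three derivatives of an observable function and then divides by a quantity that may vanish. It therefore does not by itself give a useful rate. We show that the linearized inverse problem is nevertheless Lipschitz stable. We record a standard fact about analytic functions (Lemma 1.3), prove a Hölder estimate (Lemma 1.4), and iterate it (Theorem 1.2). The iteration comes from control theory for the heat equation (Lebeau & Robbiano, 1995; Apraiz et al., 2014).

**Notation and assumptions.** Fix $B>0$, $\beta\ge0$, and an interval $I=[v_-,v_+]$ with $0<v_-<v_+$ and midpoint $v_*$. Fix a weakly compact set $\mathcal G$ of symmetric non-product laws on $[-B,B]^2$. An example is the set of symmetric laws whose covariance is at least $\tau^2>0$. Let $\Gamma\in\mathcal G$, and let $G$ be any law on $[-B,B]$. We consider two regions:
$$\text{(a) }\ \Omega=(\mathbb R\times I)^2,\qquad\text{(b) }\ \Omega=([y_0,\infty)\times I)^2.$$
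Put $r=|y|+|y'|$ and $Q=\phi_v(y)\phi_{v'}(y')e^{-\beta r}1_\Omega$, and write $\|f\|_Q^2=\int f^2Q$. Positive constants $c,C$ may change from line to line. They depend only on the quantities just fixed.

For a finite signed measure $\xi$ on $[-B,B]^2$, define
$$L_\xi(x,x')=\int\exp\Big(\frac{2\theta y-\theta^2}{2v}+\frac{2\theta'y'-\theta'^2}{2v'}\Big)d\xi,$$
so that $h_\Gamma=\phi_v(y)\phi_{v'}(y')L_\Gamma$. Expansion in the Hermite polynomials $He_j$ gives
$$\|\xi\|_u^2:=\iint L_\xi(y,u,y',u)^2\phi_u(y)\phi_u(y')\,dy\,dy'=\sum_{i,j\ge0}\frac{(\int\theta^i\theta'^j\,d\xi)^2}{i!\,j!\,u^{i+j}}.\tag{1.3}$$
We use the same notation for measures on $[-B,B]$. The norm is nonincreasing in $u$, dominates the absolute value of the total mass, and is at most $e^{B^2/u}$ for probability measures. By Hölder's inequality, for each $u<v_*$ and $b\in(0,1)$ there is $u'>0$ with
$$\|\xi\|_u\le\|\xi\|_{v_*}^{1-b}\|\xi\|_{u'}^{b}.\tag{1.4}$$

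A *direction* is a pair $\delta=(\delta_1,\delta_2)$ of signed measures of total mass zero, on $[-B,B]$ and $[-B,B]^2$ respectively. Set $\|\delta\|_u^2=\|\delta_1\|_u^2+\|\delta_2\|_u^2$; this norm also satisfies (1.4). The derivative of $\ell$ in direction $\delta$ is
$$F^\delta(x,x')=A(x,x')-a(x)-a(x'),\qquad A=\frac{L_{\delta_2}}{L_\Gamma},\quad a=\frac{L_{\delta_1}}{L_G}.$$
Because $\kappa$ is unknown, we measure the observable size of $\delta$ by
$$\operatorname{obs}(\delta)=\inf_{\chi\in L^2(I^2)}\|F^\delta+\chi(v,v')\|_Q.$$

**Lemma 1.3** (Propagation of smallness). *Let $S$ be a real interval. Let $f$ be holomorphic, with $|f|\le1$, on the disc of radius $16|S|$ about its midpoint. If $|f|\le\varepsilon\le1$ on a set $E\subset S$ with $|E|\ge|S|/4$, then $|f|\le C\varepsilon^{1/5}$ on $S$.*

*Proof.* The Taylor polynomial $P$ of degree $j$ is within $32^{-j}$ of $f$ on $S$. The Remez inequality states that $\sup_S|P|\le(4|S|/|E|)^j\sup_E|P|$ (Borwein & Erdélyi, 1995). Hence $|f|\le16^j(\varepsilon+32^{-j})+32^{-j}$ on $S$. Take $j=\lceil\log_{32}(1/\varepsilon)\rceil$. □

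**Lemma 1.4** (Hölder estimate). *Let $g_1=\min(1,|I|/8)$. There is $\alpha_0\in(0,\frac12]$ such that every direction satisfies*
$$\|\delta\|_v\le\exp(Cg^{-3})\operatorname{obs}(\delta)^{\alpha_0}\|\delta\|_{v-g}^{1-\alpha_0}.\tag{1.5}$$
*In case (a), this holds whenever $0<g\le1$ and $[v-g,v+g]\subset I$. In case (b), it holds for $v=v_*$ and $g=g_1$.*

*Proof.* Normalize $\|\delta\|_{v-g}=1$ and write $F=F^\delta$. The claim is trivial if $\operatorname{obs}(\delta)\ge1$. Otherwise take any $\varepsilon\in(\operatorname{obs}(\delta),1)$, and choose $\chi$ with $\|F+\chi\|_Q\le\varepsilon$. It suffices to prove (1.5) with $\varepsilon$ in place of $\operatorname{obs}(\delta)$.

In case (a), put $y_1=0$ and $S_R=[-R,R]$. In case (b), put $y_1=y_0+1$ and $S_R=[y_1,R]$. The number $R\ge2|y_1|+4$ is chosen in Step 4. Write $\omega=e^{y^2/(4v)}$ and $\omega'=e^{y'^2/(4v)}$. Let $\Xi$ denote any factor of the form $\exp\{C(R\log R+1/g)\}$.

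*Step 1: upper bounds.* For complex $z$ and $0<\rho<1$, Mehler's formula gives
$$\sum_j\frac{\rho^j|He_j(z)|^2}{j!}=(1-\rho^2)^{-1/2}\exp\Big\{\frac{\rho(\Re z)^2}{1+\rho}+\frac{\rho(\Im z)^2}{1-\rho}\Big\}.$$
Let $u_1,u_2$ be within $g/2$ of $v$. Apply Cauchy–Schwarz to the Hermite expansion of $L_\xi$, taking $\rho=(v-g)/u_i\le1-cg$ in variable $i$. This gives
$$|L_\xi(z_1,u_1,z_2,u_2)|\le e^{C/g}\|\xi\|_{v-g}\prod_{i=1}^2\exp\Big\{\frac{(1-cg)(\Re z_i)^2}{4u_i}+\frac{C(\Im z_i)^2}{g}\Big\}.\tag{1.6}$$

Let $c_0=\min\{1,v_-/(2B)\}$. When $|\Im z_i|\le c_0$, the integrand of $L_\Gamma$ has argument in $[-1,1]$. Hence $|L_\Gamma|\ge c\exp\{-C(|\Re z_1|+|\Re z_2|)\}$ there. Both bounds have one-variable versions.

Thus $A$ and $a$ are holomorphic on these strips. For real parts in $[-2R,2R]$ and variances within $g/(2R)$ of $v$, they are bounded by $\Xi\omega\omega'$ and $\Xi\omega$, with the weights evaluated at the real parts.

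Cauchy's estimates give the same bounds for $y$- and $y'$-derivatives of any fixed order on the strips of half the width. Variance derivatives reduce to these through the identity $\partial_vL=\frac12\partial_y^2L-(y/v)\partial_yL$. So all derivatives of $F$ of order at most four are bounded by $\Xi\omega\omega'$ for $|y|,|y'|\le R+1$ and these variances.

*Step 2: derivatives of $F$ are small.* Let $\partial$ be a derivative of order at most three that involves $y$ or $y'$. Fix $y,y'\in S_R$. Average $\partial F$ against a smooth mollifier of radius $t=\varepsilon^{1/6}g/(2R)$ centered at $(y,v,y',v)$. Its support lies in $\Omega$.

By Step 1, the average is within $t\Xi\omega\omega'$ of the value at the center. Now move $\partial$ onto the mollifier. The differentiated mollifier is orthogonal to $\chi$ and has $L^2(\mathbb R^4)$ norm at most $Ct^{-5}$. On its support, $Q\ge(\Xi\omega\omega')^{-2}$. Therefore
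$$|\partial F(y,v,y',v)|\le\Xi(t+t^{-5}\varepsilon)\omega\omega'\le\Xi\varepsilon^{1/6}\omega\omega'\quad\text{on }S_R^2.\tag{1.7}$$

*Step 3: division.* Both $h_\Gamma$ and $Ah_\Gamma$ solve the heat equation in $(y,v)$, so $A_v=\frac12A_{yy}+H_yA_y$. Differentiating in $y'$ gives
$$H_{yy'}A_y=F_{vy'}-\tfrac12F_{yyy'}-H_yF_{yy'}.$$
From now on both variances equal $v$, and we omit them. Since $|H_y|\le CR$, inequality (1.7) yields
$$|H_{yy'}A_y|\le\Xi\varepsilon^{1/6}\omega\omega'\quad\text{on }S_R^2.\tag{1.8}$$

Let $N=L_\Gamma^2H_{yy'}=L_\Gamma\,\partial_y\partial_{y'}L_\Gamma-\partial_yL_\Gamma\,\partial_{y'}L_\Gamma$. This function is entire. As in Lemma 1.2, it is not identically zero. By compactness of $\mathcal G\times I$, some $(y_*,y_*')\in[y_1,y_1+1]^2$ has $|N(y_*,y_*')|\ge c$. Also $|N(z,y'_*)|\le Ce^{C|z|}$ for all complex $z$.

We use the minimum modulus theorem (Levin, 1996, Lecture 11). It states that if $f$ is entire, $f(0)=1$ and $0<b\le\frac12$, then
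$$\log|f(z)|\ge-C\log(1/b)\,\log\max_{|\zeta|\le2eR'}|f(\zeta)|$$
for $|z|\le R'$, outside discs whose radii sum to at most $bR'$.

Put $l=c_0/32$. Apply the theorem to $N(y_*+z,y_*')/N(y_*,y_*')$, with $R'=2R$ and $b=l/(8R)$. It shows that $|H_{yy'}(y,y_*')|\ge1/\Xi$ on $S_R$, outside a set of measure at most $l/2$.

Every point of $S_R$ lies in a subinterval of length $l$. On at least half of that subinterval, (1.8) gives $|A_y(y,y'_*)|\le\Xi\varepsilon^{1/6}\omega$. On the disc of radius $16l$ about its midpoint, $\omega$ varies by a factor of at most $\Xi$. Step 1 and Lemma 1.3 therefore give
$$|A_y(y,y_*')|\le\Xi\varepsilon^{1/30}\omega\quad\text{for every }y\in S_R.$$
Since $a_y(y)=A_y(y,y'_*)-F_y(y,y'_*)$, the same bound holds for $a_y$. Next, $A_y=F_y+a_y(y)$ and $A_{y'}=F_{y'}+a_y(y')$. So both partial derivatives of $A$ are bounded by $\Xi\varepsilon^{1/30}\omega\omega'$ on $S_R^2$.

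*Step 4: integration.* Put $A_0=A(y_1,y_1)$ and $\xi=\delta_2-A_0\Gamma$. Then $L_\xi=(A-A_0)L_\Gamma$. Integrating the last bounds from $(y_1,y_1)$ gives
$$|L_\xi|\le\Xi\varepsilon^{1/30}\omega\omega'\quad\text{on }S_R^2.\tag{1.9}$$
By (1.6), $|A_0|\le e^{C/g}$, and hence $\|\xi\|_{v-g}\le e^{C/g}$. The total mass of $\xi$ is $-A_0$, so $|A_0|\le\|\xi\|_v$ and $\|\delta_2\|_v\le C\|\xi\|_v$.

In case (a), bound the integral in (1.3) using (1.9) on $[-R,R]^2$ and (1.6) outside it. The result is
$$\|\xi\|_v\le\Xi\varepsilon^{1/30}+e^{C/g}e^{-cgR^2}.$$
Take $R=4+\{g^{-1}\log(1/\varepsilon)\}^{1/2}$. Since $R\log R\le CR^{3/2}$, Young's inequality gives $\Xi\le\exp(Cg^{-3})\varepsilon^{-1/60}$. Thus $\|\xi\|_v\le\exp(Cg^{-3})\varepsilon^{\alpha_0}$, with $\alpha_0>0$ independent of $v$ and $g$.

In case (b), $g$ is fixed. By (1.9), $|L_\xi|\le e^{CR^2}\varepsilon^{1/30}$ on $[R/2,R]^2$. By (1.6), $|L_\xi|\le e^{CR^2}$ for complex arguments of modulus at most $32R$. Apply Lemma 1.3 with $S=[-R,R]$ in each variable in turn, and use (1.6) outside the square:
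$$\|\xi\|_v\le e^{CR^2}\varepsilon^{1/750}+Ce^{-cR^2}.$$
Taking $R^2=(2|y_1|+4)^2+c'\log(1/\varepsilon)$ with $c'$ small gives $\|\xi\|_v\le C\varepsilon^{\alpha_0}$.

In both cases, the same argument in one variable bounds $\|\delta_1\|_v$, starting from the bound on $a_y$. □

**Theorem 1.2** (Stability). *In case (a), let $\gamma=0$. In case (b), fix any $\gamma\in(0,0.1]$. There are $C,u>0$, depending also on $\gamma$, such that for all $\Gamma\in\mathcal G$, all $G$ on $[-B,B]$ and all directions $\delta$,*
$$\|\delta\|_{v_*}\le C\operatorname{obs}(\delta)^{1-\gamma}\|\delta\|_u^{\gamma}.$$

*Proof.* In case (a), put $g_j=g_1/j^2$, $u_1=v_*$ and $u_{j+1}=u_j-g_j$. Every interval $[u_j-g_j,u_j+g_j]$ lies in $I$. Applying (1.5) for $j=1,\dots,m$ gives
$$\|\delta\|_{v_*}\le\exp\Big\{C\sum_{j\le m}j^6(1-\alpha_0)^{j-1}\Big\}\operatorname{obs}(\delta)^{1-(1-\alpha_0)^m}\,\|\delta\|_{v_-}^{(1-\alpha_0)^m}.$$
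The series converges and $\|\delta\|_{v_-}$ is finite, so we may let $m\to\infty$.

In case (b), use (1.4) to bound $\|\delta\|_{v_*-g_1}$ in (1.5), and solve for $\|\delta\|_{v_*}$. The exponent of $\operatorname{obs}(\delta)$ becomes $\alpha_0/\{\alpha_0+b(1-\alpha_0)\}$. This equals $1-\gamma$ for a suitable $b\in(0,1)$. □

## 1.3. Confidence intervals and their length

We now construct an interval that never estimates $w$. We reduce the data to a binary regression, bound the size of the regression class (Lemma 1.5), and approximate $\mu$ by a linear functional of the regression function (Lemma 1.6). The main result is Theorem 1.3.

**Notation and assumptions.** The analyst specifies $B$, $I$, an integer $\bar M$ and a constant $K$, and discards results whose variances lie outside $I$. Let $\mathcal K$ be the set of functions on $I^2$ that are bounded by $K$ and whose first derivatives are bounded by $K$ and $K$-Lipschitz. We assume:

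- **(B1)** $|\theta_i|\le B$ and $M\le\bar M$.
- **(B2)** $1/K\le\nu_1\le K$ on $I$, and $\kappa\in\mathcal K$.

Assumption (B2) holds for some $K$ whenever the densities of $v_1$ and $(v_1,v_2)$ are positive and twice continuously differentiable on $I$ and $I^2$.

Let $\Theta$ be the set of triples $\vartheta=(G,\Gamma,\kappa)$, with $G$ a law on $[-B,B]$, $\Gamma$ a symmetric law on $[-B,B]^2$, and $\kappa\in\mathcal K$. It is compact under weak convergence of the laws and uniform convergence of $\kappa$. Put $\lambda_\vartheta=\ell+\kappa$ and $p_\vartheta=e^{\lambda_\vartheta}/(1+e^{\lambda_\vartheta})$.

Let $k=\lfloor n/4\rfloor$, and form $2k$ disjoint blocks of two papers. For block $b$, draw a fair coin $T_b\in\{0,1\}$ and a uniform pair $(i,j)\in\{1,\dots,\bar M\}^2$.

- If $T_b=1$ and $i\ne j$, let $U_b$ consist of results $i$ and $j$ of the first paper.
- If $T_b=0$, let $U_b$ consist of result $i$ of the first paper and result $j$ of the second.

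If no pair is obtained, the block is empty, and all functions of $U_b$ are set to zero. By Lemma 1.1, nonempty blocks satisfy
$$U_b\text{ has sub-density }q=\frac{m_2(x,x')+m_1(x)m_1(x')}{2\bar M^2},\qquad P(T_b=1\mid U_b)=p_\vartheta(U_b).$$
The shape of $w$ thus affects only the distribution of the regressors. Write $\|f\|_q^2=\int f^2q$.

**Lemma 1.5** (Entropy). *For $0<t\le1$ there is a set $\mathcal N_t\subset\{p_\vartheta:\vartheta\in\Theta\}$ with $\log|\mathcal N_t|\le C/t$, such that every $p_\vartheta$ is pointwise within $te^r$ of some member of $\mathcal N_t$.*

*Proof.* Only the region $r\le\log(1/t)$ matters. On a fixed $d$-dimensional box, the unit Hölder ball of order $m$ has uniform $t$-entropy at most $Ct^{-d/m}$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). For $\mathcal K$ this gives $C/t$.

By boundedness of the effects, the derivatives of $\ell$ up to order eight are at most $C(1+r)^8$. Covering the region by boxes of fixed size bounds the entropy of the functions $\ell$ by $Ct^{-1/2}\log^6(e/t)\le C/t$. Finally, the logistic function is Lipschitz. □

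**The interval.** Fix $\alpha\in(0,1)$ and $t=n^{-1/3}$. Let $\mathcal F$ be the set of differences of members of $\mathcal N_t$, and put $\Lambda=\log(4n|\mathcal F|/\alpha)$. The first $k$ blocks define
$$\mathcal C=\Big\{\tilde\vartheta\in\Theta:\ \Big[\sum_{b\le k}f(U_b)\{T_b-p_{\tilde\vartheta}(U_b)\}\Big]^2\le\frac\Lambda2\sum_{b\le k}f(U_b)^2\ \text{ for all }f\in\mathcal F\Big\}.$$
Given weights $\mathbf f=(f_b)$ on the nonempty blocks with $b>k$, let $J(\mathbf f)$ be the smallest closed interval containing all the numbers
$$\mu(\tilde\vartheta)+\sum_{b>k}f_b\{T_b-p_{\tilde\vartheta}(U_b)\}\pm\Big\{\tfrac12\log(4/\alpha)\sum_{b>k}f_b^2\Big\}^{1/2},\qquad\tilde\vartheta\in\mathcal C.$$
Its length does not depend on the labels $T_b$ with $b>k$. Without using those labels, choose $\mathbf f$ to minimize the length to within $1/n$.

Report $J=J(\mathbf f)\cap[-B,B]$. Let $\hat\mu$ be the midpoint of $J(\mathbf f)$, projected onto $[-B,B]$. If $\mathcal C$ is empty, report $J=\{0\}$ and $\hat\mu=0$.

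**Lemma 1.6** (Linearization). *Assume (A1)–(A3), (B1) and (B2), with true parameter $\vartheta$ and $\Gamma\in\mathcal G$. Suppose $w\ge w_0>0$ on $\mathbb R\times I$ in case (a), or on $[y_0,\infty)\times I$ in case (b). Let $\gamma$ be as in Theorem 1.2. Then there is a function $f^*$ with $\|f^*e^r\|_q\le Cn^\gamma$ such that, for every $\tilde\vartheta\in\Theta$,*
$$\Big|\mu(\tilde\vartheta)-\mu(\vartheta)-\int f^*(p_{\tilde\vartheta}-p_\vartheta)q\Big|\le Cn^\gamma\big(s^{3(1-\gamma)/2}+n^{-1}\big),\qquad s=\|p_{\tilde\vartheta}-p_\vartheta\|_q.$$
*Here constants may also depend on $\bar M$, $K$ and $w_0$.*

*Proof.* Write $p,\lambda$ for the true functions and $\tilde p,\tilde\lambda$ for those of $\tilde\vartheta$. Throughout $\Theta$ we have $|\tilde\lambda|\le C(1+r)$. On $\Omega$ we have $q\ge c\phi_v(y)\phi_{v'}(y')e^{-Cr}$. We can therefore fix $\beta$ so large that
$$Q\le Cqe^{-2r}\inf_{\tilde\vartheta\in\Theta}\{\tilde p(1-\tilde p)\}^2.\tag{1.10}$$
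The mean value theorem then gives $\|\tilde\lambda-\lambda\|_Q\le Cs$.

*Bounding the parameter error.* Let $\delta=(\tilde G-G,\tilde\Gamma-\Gamma)$, $d=\|\delta\|_{v_*}$ and $\chi=\tilde\kappa-\kappa$. For each fixed $u$, $\|\delta\|_u$ is bounded uniformly over $\Theta$. Put
$$Z=|L_{\delta_2}(x,x')|+|L_{\delta_1}(x)|+|L_{\delta_1}(x')|.$$
Gaussian hypercontractivity (Nelson, 1973) bounds the Gaussian $L^8$ norm of a Hermite series by the $L^2$ norm of the series whose degree-$j$ part is multiplied by $7^{j/2}$. For each $(v,v')\in I^2$, the Gaussian $L^8$ norm of $Z$ is therefore at most $C\|\delta\|_{v_-/7}$. By (1.4) this is at most $Cd^{0.9}$. Hölder's inequality gives, for any fixed $C'$,
$$\|e^{C'r}Z\|_Q\le Cd^{0.9},\qquad\|e^{C'r}Z^2\|_Q\le Cd^{1.8}.\tag{1.11}$$
For probability measures, $L\ge ce^{-Cr}$. Expanding the logarithms in $\ell$ therefore gives
$$|\tilde\ell-\ell|\le Ce^{Cr}Z,\qquad|\tilde\ell-\ell-F^\delta|\le Ce^{Cr}Z^2.\tag{1.12}$$

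It follows that $\operatorname{obs}(\delta)\le C(s+d^{1.8})$. By Theorem 1.2, $d\le C(s+d^{1.8})^{1-\gamma}$. Since $1.8(1-\gamma)>1$, there is $d_0>0$ such that $d\le d_0$ implies
$$d\le Cs^{1-\gamma}.\tag{1.13}$$
The pairs $(\vartheta,\tilde\vartheta)$ with $\Gamma\in\mathcal G$ and $d\ge d_0$ form a compact set. On it, $\|\tilde\lambda-\lambda\|_Q$ is continuous, and it is positive by Lemma 1.2. Hence $s\ge c$ there. As $d$ is bounded, (1.13) holds in all cases.

*Bounding the remainder.* Since $\chi=(\tilde\lambda-\lambda)-(\tilde\ell-\ell)$ and $s\le1$, (1.11)–(1.13) give $\|\chi\|_2\le Cs^{0.9(1-\gamma)}$, with the norm taken on $I^2$.

Compare $\chi$ with its affine Taylor polynomial on a square of side $l\le|I|$. This gives $\|\chi\|_\infty\le C(l^{-1}\|\chi\|_2+l^2)$, and hence $\|\chi\|_\infty\le C\|\chi\|_2^{2/3}$. Thus
$$\|\chi^2\|_2\le C\|\chi\|_2^{5/3}\le Cs^{3(1-\gamma)/2}.$$
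Taylor's theorem for the logistic function, together with (1.12), now gives
$$\Big\|\frac{\tilde p-p}{p(1-p)}-F^\delta-\chi\Big\|_Q\le C\|e^{Cr}(Z^2+\chi^2)\|_Q\le Cs^{3(1-\gamma)/2}.\tag{1.14}$$

*Constructing $f^*$.* For an arbitrary direction $\delta$ and arbitrary $\chi\in L^2(I^2)$, (1.3) and Theorem 1.2 imply
$$\Big|\int\theta\,d\delta_1\Big|\le Cn^\gamma\big(\|F^\delta+\chi\|_Q^2+n^{-2}\|\delta\|_u^2\big)^{1/2}.$$
Apply the Riesz representation theorem to the Hilbert norm on the right. It gives $\psi$ with $\|\psi\|_Q\le Cn^\gamma$ such that, for all $\delta$ and $\chi$,
$$\Big|\int\theta\,d\delta_1-\int\psi(F^\delta+\chi)Q\Big|\le Cn^{\gamma-1}\|\delta\|_u.$$
Set $f^*=\psi Q/\{qp(1-p)\}$ on $\Omega$, and $f^*=0$ elsewhere. The norm bound follows from (1.10), and the approximation follows from (1.14). □

**Theorem 1.3** (Coverage and length). *Assume (A1)–(A3), (B1), (B2) and $n\ge4$.*

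*(i) For every $w$, and whether or not the effects are clustered, $P(\mu\in J)\ge1-\alpha$.*

*(ii) If $\Gamma\in\mathcal G$ and $w\ge w_0>0$ on $\mathbb R\times I$, then*
$$E|J|+E|\hat\mu-\mu|\le Cn^{-1/2}.$$

*(iii) If $\Gamma\in\mathcal G$ and $w\ge w_0>0$ on $[y_0,\infty)\times I$, then for every $\epsilon>0$,*
$$E|J|+E|\hat\mu-\mu|\le Cn^{-1/2+\epsilon}.$$

*The constants depend only on $B,I,\bar M,K,\alpha,\mathcal G,w_0$, and in (iii) also on $y_0$ and $\epsilon$. The procedure does not use $\mathcal G$, $w_0$ or $y_0$.*

*Proof.* Condition on all the $U_b$. Hoeffding's inequality and a union bound give
$$P(\vartheta\notin\mathcal C)\le2|\mathcal F|e^{-\Lambda}=\alpha/(2n).$$
Conditioning also on the first $k$ blocks fixes $\mathbf f$. By Hoeffding's inequality again, $|\sum_{b>k}f_b\{T_b-p_\vartheta(U_b)\}|$ exceeds the square-root term in $J(\mathbf f)$ with probability at most $\alpha/2$. Outside these two events, $\mu\in J$. This proves (i).

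We next bound the size of $\mathcal C$. Let $\|\cdot\|_k$ and $\langle\cdot,\cdot\rangle_k$ be the empirical norm and inner product of the first $k$ blocks. By Bernstein's inequality, with probability at least $1-|\mathcal F|e^{-\Lambda}$,
$$\|f\|_q^2\le2\|f\|_k^2+C\Lambda/k\quad\text{for all }f\in\mathcal F.$$
Let $\mathcal E$ be the event that this holds and $\vartheta\in\mathcal C$. Then $P(\mathcal E)\ge1-1/n$.

On $\mathcal E$, take any $\tilde\vartheta\in\mathcal C$, and choose $f\in\mathcal F$ within $2te^r$ of $\tilde p-p$. The constraints defining $\mathcal C$, applied to $\vartheta$ and $\tilde\vartheta$, give $|\langle f,\tilde p-p\rangle_k|\le(2\Lambda/k)^{1/2}\|f\|_k$. Consequently
$$\|f\|_k\le(2\Lambda/k)^{1/2}+2t\|e^r\|_k.$$
Lemma 1.5 gives $\Lambda\le Cn^{1/3}$, and (B1)–(B2) give $\|e^r\|_q\le C$. Therefore, on $\mathcal E$,
$$\sup_{\tilde\vartheta\in\mathcal C}\|\tilde p-p\|_q\le Cn^{-1/3}(1+\|e^r\|_k).\tag{1.15}$$

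The chosen weights do at least as well as the weights $f^*(U_b)/k$, up to $1/n$. Let $\mathbb P_k$ denote the average over blocks $b>k$. On $\mathcal E$,
$$\begin{aligned}|J(\mathbf f)|\le{}&2\sup_{\tilde\vartheta\in\mathcal C}\Big|\mu(\tilde\vartheta)-\mu-\int f^*(\tilde p-p)q\Big|\\&+2\sup_{\tilde\vartheta\in\Theta}\Big|\mathbb P_k\{f^*(\tilde p-p)\}-\int f^*(\tilde p-p)q\Big|+C\Big(\frac{\mathbb P_kf^{*2}}{k}\Big)^{1/2}+\frac1n.\end{aligned}$$
By Lemma 1.6 and (1.15), the first term has expectation at most $Cn^{-1/2+3\gamma/2}$ on $\mathcal E$.

For the second term, Lemma 1.5 covers the functions $f^*(\tilde p-p)$ by $e^{C/t'}$ brackets of $L^2(q)$ width $2t'\|f^*e^r\|_q$, for each $t'\le1$. The bracketing maximal inequality bounds the expected supremum by $Ck^{-1/2}$ times the bracketing entropy integral (van der Vaart, 1998, Corollary 19.35). Here that bound is
$$Ck^{-1/2}\|f^*e^r\|_q\int_0^1t'^{-1/2}\,dt'\le Cn^{-1/2+\gamma}.$$
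The third term obeys the same bound in expectation. Thus $E[|J(\mathbf f)|1_{\mathcal E}]\le Cn^{-1/2+3\gamma/2}$.

On $\mathcal E$ we also have $|\hat\mu-\mu|\le|J(\mathbf f)|+|\sum_{b>k}f_b\{T_b-p(U_b)\}|$. The conditional mean of the last term is at most $(\sum f_b^2)^{1/2}\le C|J(\mathbf f)|$. Off $\mathcal E$, both $|J|$ and $|\hat\mu-\mu|$ are at most $2B$. Taking $\gamma=0$ proves (ii), and taking $\gamma$ small proves (iii). □

A single non-product law forms a compact set, so (ii) and (iii) cover every clustered distribution of bounded effects. With $y_0=2\sqrt{v_+}$, part (iii) covers a literature that publishes only affirmative results. This is the case $\eta=\infty$, in which inverse-probability weighting has no nonaffirmative studies to upweight.

The order in (ii) is optimal over laws with covariance at least $\tau^2<B^2$. Take $w$ constant, and let all effects in a paper equal $B$ with probability $(1+b)/2$ and $-B$ otherwise. The samples under $b=0$ and $b=cn^{-1/2}$ have Kullback–Leibler divergence $O(c^2)$, while their means differ by $cBn^{-1/2}$.

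The only property of $\mu$ used in Lemma 1.6 is that it is a bounded linear functional for the norm (1.3). The same rates therefore hold for every fixed moment of $G$ or $\Gamma$, and hence for the heterogeneity variance. Mathur & VanderWeele (2020, Supplement, Section 1.4) had sought that variance through a weighted normal likelihood with η given.

Two devices in the construction have precedents. Hyvärinen & Morioka (2017) classify real against shuffled pairs in nonlinear independent component analysis. Optimizing linear weights over a preliminary confidence set follows Donoho (1994) and Ignatiadis & Wager (2022).

## 1.4. A distribution-free specification

Clustering remains informative without (A1) and (A2), provided paper size is unrelated to the results. We replace those two assumptions by:

- **(C1)** Given a random distribution $P$, the results $X_1,X_2,\dots$ are i.i.d. from $P$. The size $M$ is independent of $(P,X_1,X_2,\dots)$.

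This allows non-normal errors, noise shared within a paper, and any dependence between estimates and variances. The target is now $\mu=E[Y_1]$. For a weight function $\pi\ge0$, define
$$V(\pi)=\frac{E\sum_{i\ne j}\pi(X_i)\pi(X_j)}{\{E\sum_i\pi(X_i)\}^2},$$
whenever the denominator is finite and positive. The sums run over the published results of an observed paper.

**Theorem 1.4** (Weights from paper sizes). *Assume (C1) and (A3), with $w>0$.*

*(i) The inverse-probability weight $1/w$ minimizes $V$. A weight $\pi$ is a minimizer if and only if $\int\pi w\,dP$ is almost surely constant.*

*(ii) Suppose $w=w_1$ on affirmative results and $w=w_1/\eta$ on the others. Suppose also that $p=P(\text{affirmative})$ varies across papers. Let $N_1$ and $N_0$ count an observed paper's published affirmative and nonaffirmative results. Then*
$$\eta=\frac{E[N_0]\,E[N_1(N_1-1)]-E[N_1]\,E[N_0N_1]}{E[N_1]\,E[N_0(N_0-1)]-E[N_0]\,E[N_0N_1]}.\tag{1.16}$$
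*If $E[M^4]$ and $E[Y_1^2]$ are finite, the sample version $\hat\eta$ is $\sqrt n$-consistent and asymptotically normal. The same holds, as an estimator of $\mu$, for the average of published estimates that gives weight $\hat\eta$ to nonaffirmative results and weight one to the others.*

*Proof.* Put $c_1=E[M]/P_{\rm obs}$, $c_2=E[M(M-1)]/P_{\rm obs}$ and $W=\int\pi w\,dP$. Conditioning on $P$ gives
$$V(\pi)=\frac{c_2}{c_1^2}\cdot\frac{E[W^2]}{(E[W])^2},$$
with these expectations taken over underlying papers. Jensen's inequality proves (i).

For (ii), let $w_0=w_1/\eta$. The same conditioning gives
$$E[N_1]=c_1w_1E[p],\quad E[N_1(N_1-1)]=c_2w_1^2E[p^2],\quad E[N_0N_1]=c_2w_0w_1E[p(1-p)].$$
The formulas for $N_0$ are analogous, with $w_0$ and $1-p$ in place of $w_1$ and $p$. The numerator of (1.16) is then $c_1c_2w_0w_1^2\operatorname{Var}(p)$. The denominator is $c_1c_2w_0^2w_1\operatorname{Var}(p)>0$, which proves (1.16).

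With the true η, the expected weighted sum of estimates is $c_1w_1\mu$, and the expected total weight is $c_1w_1$. Both estimators are smooth functions of paper-level averages with finite variances, so the delta method applies. □

Under (C1), the sensitivity parameter of Mathur & VanderWeele (2020) can thus be estimated from counts alone and inserted into their weights.

# 2. Scope of the results

The information used here grows with the number of papers that report several results. It does not remove the need for sensitivity analysis in small meta-analyses. The estimator in Theorem 1.4(ii) is elementary to compute. The interval in Theorem 1.3 requires optimization over a nonconvex set, and we give no efficient algorithm, numerical constants or simulations for it.

Theorem 1.1 covers unbounded effects, including normal random effects, but the rates in Theorem 1.3 are proved only for bounded effects. We do not know whether the factor $n^\epsilon$ in part (iii) can be removed. Theorems 1.1 and 1.3 do not cover correlated sampling errors, or manipulation that makes the estimates violate (A1). They also require that publication of an affirmative result not depend on the other results in its paper.
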